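\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}

\title[A penalty based convergence proof]{A penalty based convergence proof of a bilevel algorithm for a class of price equilibrium models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hai, Muu and Quy proved that a combination of gradient projection and Krasnosel'skii--Mann steps converges to the equilibrium price that minimizes a given strongly convex function. We derive their theorem from a single inequality, which relates one iteration to a quadratic penalty function. The proof does not first establish boundedness or asymptotic regularity of the iterates, and it takes no subsequences. It also shows that the monotonicity and bounded variation conditions on the step sizes can be dropped.
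\end{abstract}

\maketitle

\section{Introduction}

We study a market whose supply $S(p)$ and demand $D(p)$ solve convex programs parametrized by a price vector $p$. When the cost and the tax are strongly convex, the equilibrium prices are the fixed points of a nonexpansive mapping $T$. There may be many of them. To select one, Hai, Muu and Quy \cite{HMQ} minimize a strongly convex function $f$ over the fixed point set $\Fix(T)$. Their main result \cite[Theorem 4.1]{HMQ} is the convergence of an algorithm for this bilevel problem.

Their proof bounds the iterates $p^k$ by a contraction estimate, obtains $p^{k+1}-p^k\to0$ from the bounded variation of the step sizes and a lemma of Xu \cite{Xu}, examines the cluster points, and applies Xu's lemma again. For related methods one can avoid bounded variation, either through quasi-shrinking mappings \cite{YO,CGRZ} or through Maing\'e's two-case argument \cite{Mainge}, see also \cite{Iiduka}. These arguments still need a bound on the iterates, followed by a study of their subsequences.

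The argument closest to ours is that of May \cite[Section 4]{May}, who credits the idea to \cite{CPS}. It concerns a different iteration, gradient projection with a Tikhonov term, and bounds the error of one step by means of the optimal value of a regularized problem. We borrow this idea. May's proof also needs a descent estimate giving square summable increments, the convergence of the regularized minimizers, and Xu's lemma.

Our observation is that, for the algorithm of \cite{HMQ}, all the error terms of one step fit into the function
\begin{equation}\label{phi}
\varphi_\alpha(p):=f(p)-\alpha\|\nabla f(p)\|^2+\frac1{8\alpha}\|p-T(p)\|^2,\qquad \alpha>0,
\end{equation}
which is monotone in $\alpha$. It then suffices to bound $\varphi_\alpha$ from below, and this requires no analysis of the iterates. The tools are classical: the identity \eqref{id} that underlies the Krasnosel'skii--Mann method, and the compactness argument for exterior penalties, see e.g.\ \cite{BC,FM}.

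Section 2 lists the elementary facts we use, and Section 3 recalls the model. The algorithm and the proof are in Section 4.

\section{Preliminaries}

A differentiable function $h$ is \emph{strongly convex with modulus} $\gamma>0$ on a convex set if, for all $x,y$ in that set,
\begin{equation}\label{sc}
h(y)\ge h(x)+\langle\nabla h(x),y-x\rangle+\frac\gamma2\|y-x\|^2.
\end{equation}
The convention with $\gamma$ in place of $\gamma/2$ is a stronger requirement, so it is covered as well. For $a,b\in\R^n$ and $\lambda\in\R$, expanding the squares gives
\begin{equation}\label{id}
\|\lambda a+(1-\lambda)b\|^2=\lambda\|a\|^2+(1-\lambda)\|b\|^2-\lambda(1-\lambda)\|a-b\|^2.
\end{equation}
The metric projection $P_P$ onto a nonempty closed convex set $P\subseteq\R^n$ is nonexpansive, that is, $1$-Lipschitz. If $q=P_P(y)$ and $z\in P$, then $\langle y-q,z-q\rangle\le0$ (see \cite{BC}), or equivalently
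\begin{equation}\label{proj}
\|q-z\|^2\le\|y-z\|^2-\|y-q\|^2.
\end{equation}

\section{The model}

Let $P\subseteq\R^n$ and $X\subseteq\R^n_+$ be the sets of prices and of strategies, and let $Y:=\{x\in X:u(x)\ge M\}$, where $u$ is a concave utility function and $M>0$. These three sets are assumed nonempty, closed and convex. The cost $c$ and the tax $t$ are differentiable and strongly convex on an open convex set containing $X$, with moduli $\mu_c$ and $\mu_t$. Hence, for each $p\in\R^n$, the supply and the demand
$$
S(p):=\argmax_{x\in X}\{\langle p,x\rangle-c(x)\},\qquad
D(p):=\argmin_{x\in Y}\{\langle p,x\rangle+t(x)\}
$$
exist and are unique. Put $F:=S-D$ and $\mu_F:=\frac12\min\{\mu_c,\mu_t\}$. A price $p\in P$ is an \emph{equilibrium} if $\langle F(p),z-p\rangle\ge0$ for all $z\in P$.

\section{The regularization algorithm and its convergence}

Fix $0\le\eta\le2\mu_F$ and define $T:\R^n\to P$ by
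$$T(p):=P_P\big(p-\eta F(p)\big).$$
For $\eta>0$ its fixed points are the equilibria, and for $\eta=0$ they are all the points of $P$. The following known fact is quoted in \cite[Lemma 4.1]{HMQ}. We include the standard proof.

\begin{lemma}\label{ne}
The mapping $T$ is nonexpansive on $\R^n$.
\end{lemma}

\begin{proof}
Given $p,p'$, put $a:=S(p)-S(p')$ and $b:=D(p')-D(p)$, so that $F(p)-F(p')=a+b$. Since $S(p)$ minimizes $h:=c-\langle p,\cdot\rangle$ on $X$, \eqref{sc} gives $h(S(p'))-h(S(p))\ge\frac{\mu_c}2\|a\|^2$. Exchanging $p$ and $p'$ and adding, we get $\langle p-p',a\rangle\ge\mu_c\|a\|^2$. In the same way $\langle p-p',b\rangle\ge\mu_t\|b\|^2$. Thus
$\langle p-p',a+b\rangle\ge2\mu_F(\|a\|^2+\|b\|^2)\ge\mu_F\|a+b\|^2$, and
\[
\|T(p)-T(p')\|^2\le\|p-p'-\eta(a+b)\|^2\le\|p-p'\|^2-\eta(2\mu_F-\eta)\|a+b\|^2.\qedhere
\]
\end{proof}

Let $f$ be continuously differentiable and strongly convex on $\R^n$ with modulus $\beta$. The main example is $f(p)=\|p-p^0\|^2$. Assuming $\Fix(T)\neq\emptyset$, consider the problem
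\begin{equation}\tag{BOP}
\min\{f(p):p\in\Fix(T)\}.
\end{equation}
It has a solution $p^*$, since $\Fix(T)$ is closed and $f$ is coercive. The solution is unique because $f$ is strictly convex and the midpoint $m$ of two fixed points $x,y$ is fixed. Indeed, \eqref{id} and Lemma \ref{ne} give
$$\|T(m)-m\|^2=\tfrac12\|T(m)-x\|^2+\tfrac12\|T(m)-y\|^2-\tfrac14\|x-y\|^2\le0.$$

\medskip
\noindent ALGORITHM (\cite{HMQ}).

\emph{Initialization.} Take $p^1\in P$ and positive numbers $\lambda_k,\alpha_k$ such that
\begin{equation}\label{steps}
\alpha_k\to0,\qquad \lambda_k\le\tfrac12\ \text{ for all large }k,\qquad \sum_{k=1}^\infty\lambda_k\alpha_k=+\infty.
\end{equation}

\emph{Iteration} $k=1,2,\dots$ Set
$$
g^k:=\nabla f(p^k),\qquad q^k:=P_P(p^k-\alpha_kg^k),\qquad p^{k+1}:=\lambda_kq^k+(1-\lambda_k)T(p^k),
$$
and stop if $p^k=q^k=p^{k+1}$.
\medskip

In \cite{HMQ} both sequences must also decrease to zero and have bounded variation, so \eqref{steps} covers every choice allowed there. We assume that, for some constant $L$ and some closed set $C$ containing the iterates,
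\begin{equation}\label{growth}
\|\nabla f(p)\|\le L(1+\|p\|)\qquad\forall p\in C.
\end{equation}
If all $\lambda_k\le1$, the iterates lie in $P$, so it is enough that this hold on $P$. Condition \eqref{growth} is weaker than the Lipschitz continuity of $\nabla f$, which \cite{HMQ} uses through its Lemma 2.3. It holds on all of $\R^n$ for $f(p)=\|p-p^0\|^2$. The proof in \cite{HMQ} also uses tacitly that $\lambda_k\ne1$ at termination. Remark \ref{rem} shows that neither condition can be omitted.

\begin{theorem}\label{main}
{\rm(i)} If the algorithm stops at an iteration $k$ with $\lambda_k\neq1$, then $p^k=p^*$.

{\rm(ii)} If the algorithm never stops, then $p^k\to p^*$.
\end{theorem}

\begin{proof}
(i) From $p^k=q^k$ we get $\langle g^k,z-p^k\rangle\ge0$ for all $z\in P$, so $p^k$ minimizes $f$ on $P\supseteq\Fix(T)$. Moreover $0=p^{k+1}-p^k=(1-\lambda_k)(T(p^k)-p^k)$, so $p^k\in\Fix(T)$.

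(ii) Put $d_k:=\|p^k-p^*\|^2$, let $\varphi_\alpha$ be given by \eqref{phi}, and fix $\varepsilon>0$.

\emph{Step 1.} We show that, whenever $\lambda_k\le\frac12$,
\begin{equation}\label{key}
d_{k+1}\le(1-\beta\lambda_k\alpha_k)\,d_k+2\lambda_k\alpha_k\big(f(p^*)-\varphi_{\alpha_k}(p^k)\big).
\end{equation}
Write $p,q,g,\lambda,\alpha$ for $p^k,q^k,g^k,\lambda_k,\alpha_k$, and let $y:=p-\alpha g$. Since $p-T(p)=\alpha g+(y-q)+(q-T(p))$, the Cauchy--Schwarz inequality with weights $1,1,2$ gives
\begin{equation}\label{cs}
\tfrac14\|p-T(p)\|^2\le\alpha^2\|g\|^2+\|y-q\|^2+\tfrac12\|q-T(p)\|^2.
\end{equation}
We use \eqref{id}, then \eqref{proj} and Lemma \ref{ne}, then \eqref{cs}, and finally expand $\|y-p^*\|^2$:
\begin{align*}
d_{k+1}&=\lambda\|q-p^*\|^2+(1-\lambda)\|T(p)-p^*\|^2-\lambda(1-\lambda)\|q-T(p)\|^2\\
&\le\lambda\|y-p^*\|^2+(1-\lambda)d_k-\lambda\big(\|y-q\|^2+\tfrac12\|q-T(p)\|^2\big)\\
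&\le\lambda\|y-p^*\|^2+(1-\lambda)d_k+\lambda\alpha^2\|g\|^2-\tfrac\lambda4\|p-T(p)\|^2\\
&=d_k+2\lambda\alpha\Big(\langle g,p^*-p\rangle+\alpha\|g\|^2-\tfrac1{8\alpha}\|p-T(p)\|^2\Big).
\end{align*}
By \eqref{sc}, $\langle g,p^*-p\rangle\le f(p^*)-f(p)-\frac\beta2d_k$, and \eqref{key} follows.

\emph{Step 2.} We show that, for all small $\alpha>0$, the closed set
$$K_\alpha:=\{p\in C:\varphi_\alpha(p)\le f(p^*)-\varepsilon\}$$
is empty. As $\alpha\downarrow0$, the value $\varphi_\alpha(p)$ increases to $f(p)\ge f(p^*)$ if $p\in\Fix(T)$, and to $+\infty$ otherwise. So the sets $K_\alpha$ shrink as $\alpha\downarrow0$, and their intersection is empty. By \eqref{sc} and \eqref{growth}, for $p\in C$,
$$\varphi_\alpha(p)\ge f(0)+\langle\nabla f(0),p\rangle+\tfrac\beta2\|p\|^2-\alpha L^2(1+\|p\|)^2,$$
so $K_\alpha$ is compact once $\alpha L^2<\beta/2$. Nested nonempty compact sets have a common point. Hence $K_\alpha=\emptyset$ for all small $\alpha$.

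\emph{Step 3.} Choose $N$ such that $\lambda_k\le\frac12$, $\beta\lambda_k\alpha_k\le1$ and $K_{\alpha_k}=\emptyset$ for all $k\ge N$. For these $k$ we have $f(p^*)-\varphi_{\alpha_k}(p^k)<\varepsilon$, so \eqref{key} and induction give
$$
d_{k+1}-\frac{2\varepsilon}\beta\le(1-\beta\lambda_k\alpha_k)\Big(d_k-\frac{2\varepsilon}\beta\Big)\le d_N\prod_{j=N}^k(1-\beta\lambda_j\alpha_j).
$$
The product tends to $0$ because $\sum\lambda_j\alpha_j=+\infty$. Thus $\limsup d_k\le2\varepsilon/\beta$. Since $\varepsilon$ is arbitrary, $p^k\to p^*$.
\end{proof}

\begin{remark}\label{rem}
In the following examples $n=1$ and the utility constraint is inactive, so that $Y=X$.

(i) At the endpoint $\eta=2\mu_F$, the mapping $T$ need not bring a price any closer to equilibrium. For $X=\R_+$, $P=[0,2]$, $c(x)=x^2/2$, $t(x)=(x-2)^2/2$ and $\eta=1$, it is the reflection $T(p)=2-p$ on $P$. The proof covers this case because the penalty term comes from the averaging in \eqref{id}. Its weight $\lambda_k/4$ may tend to zero, but its ratio to $\lambda_k\alpha_k$ tends to infinity.

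(ii) The condition $\lambda_k\ne1$ is needed in Theorem \ref{main}(i). In the same example take $f(p)=p^2$, $p^1=0$ and $\lambda_1=1$. The algorithm stops at $0$, whereas $\Fix(T)=\{1\}$.

(iii) Theorem \ref{main}(ii) is false without some condition such as \eqref{growth}. Let $P=\R$ and let $X$ be a single point, so that $T$ is the identity. Take $f(p)=p^2/2+p^4/4$ and $\lambda_k=\alpha_k=(k+1)^{-1/2}$. Then
$$p^{k+1}=p^k\Big(1-\frac{1+|p^k|^2}{k+1}\Big).$$
Starting from $p^1=3$, induction gives $|p^k|^2\ge3(k+1)$ and $|p^{k+1}|\ge2|p^k|$ for all $k$.
\end{remark}

\medskip
\noindent\textbf{Concluding remark.} The convergence theorem of \cite{HMQ} follows from the one-step inequality \eqref{key} and the intersection property of nested compact sets. The argument covers the whole range $0\le\eta\le2\mu_F$. It also allows nonmonotone step sizes and a constant weight $\lambda_k=\lambda\in(0,\frac12]$.

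\end{document}
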